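# A parallelogram proof of the Riccati decomposition in risk-averse linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finite-horizon linear-quadratic control under a nested law-invariant coherent risk measure, with an additive symmetric disturbance whose squared norm has finite risk. Sopasakis and Vlahakis showed that each value function is a Riccati quadratic plus an even, convex, globally Lipschitz residual, and that the optimal input exists and is unique. We give a short, self-contained proof based on one two-sided inequality that relaxes the parallelogram law. The Bellman operator preserves this inequality: one applies the risk measure, adds the stage cost, and takes an infimum. The inequality alone forces the residual to be convex and Lipschitz, so no Lipschitz constant is carried through the recursion. It also gives an explicit Lipschitz bound in terms of the optimal cost at the origin.

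*Index Terms:* Risk-averse optimal control, coherent risk measures, dynamic programming, parallelogram law.

## I. Introduction

**Motivation and problem statement.** When the expectation in a linear-quadratic (LQ) problem is replaced by a nested coherent risk measure, the value functions need not be quadratic. Sopasakis and Vlahakis [1, Thm. 3] identified what remains. For a law-invariant risk measure and a symmetric disturbance whose squared norm has finite risk, the value function differs from the Riccati quadratic by an even, convex, globally Lipschitz function. The approximation schemes of [1] rest on this theorem.

In this paper we derive the theorem from the inequality

$$
V(x+h)\;\le\;2V(x)+2q(h)\;\le\;V(x+h)+V(x-h), \tag{1}
$$

where $V$ is the risk-averse value function and $q$ is the value function of the problem without disturbance. At the terminal stage $V=q$, and (1) follows from the parallelogram law. Each operation in a Bellman step then reproduces (1) with the same coefficients.

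**Related Work.** Coherent risk measures were introduced in [2], and dynamic programming for their nested compositions is developed in [3], [4].

To our knowledge, the only earlier proof of the decomposition is that of [1]. It isolates a risk-dependent auxiliary function and shows, in four separate arguments, that this function is finite, convex, even, and Lipschitz [1, Lem. 4]. It then shifts the input by the LQR feedback to obtain a recursion for the residual, and derives coercivity from the Lipschitz estimate. Lastly, it passes convexity and the Lipschitz constant through the infimum using four results from variational analysis. Our induction never forms the residual. It needs no input shift, no Lipschitz estimate under the risk measure, and no calculus of Lipschitz moduli.

The idea closest to ours is the classical proof that a deterministic LQ value function is quadratic because it inherits the parallelogram *identity* from the cost [5, Sec. 2.3]. Tang [6, Sec. 3] uses this method for risk-neutral problems with random coefficients and attributes it to Faurre. The identity fails in the present setting, and (1) takes its place.

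The right half of (1) is strong midpoint convexity relative to $q$. The link between strong convexity and convexity of $V-q$ is well known [7], [8], as is the preservation of strong convexity under partial minimization; see, e.g., [9, Prop. 4.2]. Our observation is that the left half is preserved by the same steps, and that the two halves together give the global Lipschitz property.

**Contributions.** Under Assumption 1 below, which is weaker than the standing assumption of [1]: (i) we prove all assertions of [1, Thm. 3] by propagating (1) and evenness; (ii) the same proof shows that the residual is Lipschitz in the Riccati seminorm, with constant twice the square root of the optimal cost at the origin. The factor two cannot be lowered in general.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_P^2=x^\intercal Px$ for a symmetric matrix $P\succeq0$. Every quadratic form $q$ obeys the parallelogram law

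$$
2q(x)+2q(h)=q(x+h)+q(x-h). \tag{2}
$$

We call $(V,q)$ a *parallelogram pair* on $\mathbb R^d$ if $V:\mathbb R^d\to\mathbb R$ is a function, $q$ is a nonnegative quadratic form, and (1) holds for all $x,h\in\mathbb R^d$. By (2), $(q,q)$ is such a pair for every nonnegative quadratic form $q$.

## II. Problem statement

### A. Risk measures

Let $\mathcal Z=\mathcal L^p(\Omega,\mathcal F,\mathsf P)$ with $p\in[1,\infty)$. A map $\rho:\mathcal Z\to\mathbb R\cup\{+\infty\}$ is a *coherent risk measure* if, for all $Z,Z'\in\mathcal Z$, $c\in\mathbb R$, and $\lambda>0$:

- A1. $\rho(Z)\le\rho(Z')$ whenever $Z\le Z'$ a.s.
- A2. $\rho(Z+c)=\rho(Z)+c$.
- A3. $\rho(\lambda Z)=\lambda\rho(Z)$, and $\rho(0)=0$.
- A4. $\rho(Z+Z')\le\rho(Z)+\rho(Z')$.

It is *law-invariant* if $\rho(Z)$ depends only on the distribution of $Z$.

### B. Risk-averse optimal control

The system is $x_{k+1}=Ax_k+Bu_k+w_k$, where $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and the $w_k$ are independent copies of a random vector $w$.

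**Assumption 1.** (i) $\rho$ is coherent and law-invariant. (ii) $w$ and $-w$ have the same distribution, $\|w\|^2\in\mathcal Z$, and $\rho(\|w\|^2)<\infty$.

In [1], $\rho$ is also assumed lower semicontinuous and $w$ is assumed to have a density. We need neither condition.

The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and the terminal cost is $\|x\|_{P_f}^2$, with $Q,P_f\succeq0$ and $R\succ0$. As in [1], the value functions are defined by $V_0^\star(x)=\|x\|_{P_f}^2$ and

$$
V_{j+1}^\star(x)=\inf_u\bigl\{\ell(x,u)+\rho[V_j^\star(Ax+Bu+w)]\bigr\}. \tag{3}
$$

Their counterparts without disturbance are $q_0=V_0^\star$ and

$$
q_{j+1}(x)=\min_u\bigl\{\ell(x,u)+q_j(Ax+Bu)\bigr\}. \tag{4}
$$

This is the deterministic LQR recursion. Minimizing the strictly convex quadratic in $u$ gives $q_j(x)=\|x\|_{P_j}^2$, where $P_0=P_f$ and

$$
P_{j+1}=Q+A^\intercal P_jA-A^\intercal P_jB\,(R+B^\intercal P_jB)^{-1}B^\intercal P_jA. \tag{5}
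$$

Each $P_j$ is positive semidefinite because (4) preserves nonnegativity.

## III. Structure of the value functions

The following is [1, Thm. 3], with the bound (6) added.

**Theorem 1 (Structure of $V_j^\star$).** *Suppose Assumption 1 holds. For every $j\ge0$, the function $V_j^\star$ is real-valued and convex, and*

$$
V_j^\star(x)=\|x\|_{P_j}^2+r_j(x),
$$

*where $P_j$ is given by (5) and $r_j$ is even, convex, and globally Lipschitz. More precisely, for all $x,y$,*

$$
|r_j(x)-r_j(y)|\le2\sqrt{V_j^\star(0)}\;\|x-y\|_{P_j}. \tag{6}
$$

*For every $x$, the infimum in (3) is attained at exactly one input.*

The proof uses one elementary lemma, which involves neither risk nor control.

**Lemma 2 (Parallelogram pairs).** *If $(V,q)$ is a parallelogram pair, then $V\ge0$, and $r=V-q$ is convex and satisfies*

$$
|r(x+h)-r(x)|\le2\sqrt{V(0)\,q(h)}\qquad\text{for all }x,h.
$$

*In particular, $V$ is convex and continuous.*

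The Appendix contains the short proof of Lemma 2.

*Proof of Theorem 1.* We show by induction that $(V_j^\star,q_j)$ is a parallelogram pair and that $V_j^\star$ is even. By Lemma 2, this gives every assertion except the one about the minimizer. Both claims hold for $j=0$, since $V_0^\star=q_0$. Suppose they hold for $(V,q)=(V_j^\star,q_j)$.

(*Risk*) By Lemma 2 and (1), $V$ is continuous and

$$
0\le V(m+w)\le2V(m)+2\|P_j\|\,\|w\|^2 .
$$

Hence $V(m+w)\in\mathcal Z$, and $W(m):=\rho[V(m+w)]$ is finite and nonnegative. Put $x=m+w$ in (1) and apply $\rho$. The inequalities are preserved by A1, the middle member is evaluated by A2 and A3, and the last member is bounded by A4:

$$
W(m+h)\le2W(m)+2q(h)\le W(m+h)+W(m-h).
$$

Thus $(W,q)$ is a parallelogram pair.

(*Stage cost*) Inequality (1) survives linear substitutions and addition of pairs, and it holds for $(\ell,\ell)$. Therefore the objectives of (3) and (4),

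$$
F(x,u)=\ell(x,u)+W(Ax+Bu),\qquad f(x,u)=\ell(x,u)+q(Ax+Bu),
$$

satisfy

$$
F(x+h,u+v)\le2F(x,u)+2f(h,v)\le F(x+h,u+v)+F(x-h,u-v).
$$

(*Minimization*) Take the infimum over $(u,v)$ in all three members. Since $u+v$ and $u-v$ also range independently over $\mathbb R^{n_u}$, we obtain

$$
V_{j+1}^\star(x+h)\le2V_{j+1}^\star(x)+2q_{j+1}(h)\le V_{j+1}^\star(x+h)+V_{j+1}^\star(x-h).
$$

All terms are finite because $0\le F<\infty$. So $(V_{j+1}^\star,q_{j+1})$ is a parallelogram pair.

(*Evenness*) Evenness of $V$, symmetry of $w$, and law invariance give $W(-m)=\rho[V(m-w)]=W(m)$. Hence $F(-x,-u)=F(x,u)$, and $V_{j+1}^\star$ is even. This completes the induction.

(*Unique minimizer*) By Lemma 2, $W$ is convex and continuous. So $F(x,\cdot)$ is continuous, strictly convex, and bounded below by $\|u\|_R^2$. It therefore has exactly one minimizer. ∎

**Remark 1 (Role of symmetry).** Law invariance of $\rho$ and symmetry of $w$ enter only in the evenness step. All other assertions of Theorem 1 hold without them.

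**Remark 2 (Sharpness).** The factor $2$ in (6) cannot be lowered. Take a scalar system with $A=R=P_f=1$ and $B=Q=0$, let $w$ be uniform on $[-1,1]$, and let $\rho=\operatorname{ess\,sup}$. Then $P_j=1$, and (3) gives $V_j^\star(x)=(|x|+j)^2$ by induction. Thus $r_j(x)=2j|x|+j^2$, and (6) is an equality for $x,y\ge0$. For a particular system, the recursively defined constant of [1] may still give the better bound.

## IV. Conclusions

The Riccati decomposition of [1] follows from one inequality that couples the risk-averse value function with its disturbance-free counterpart. The coherence axioms carry this inequality through the risk measure, and the linear-quadratic structure carries it through the rest of the Bellman step. Convexity and Lipschitz continuity of the residual are then consequences of the inequality alone.

## Appendix

*Proof of Lemma 2.* Setting $h=0$ in (1) gives $V\ge0$. Subtract (2) from each member of (1) and put $a=x+h$, $b=x-h$. This gives, for all $a,b$,

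$$
r(a)-q(b)\le2r\bigl(\tfrac{a+b}{2}\bigr)\le r(a)+r(b). \tag{7}
$$

(*Lipschitz bound*) Use the left half of (7) at $(a,b)=(x+y,-y)$ and the right half at $(a,b)=(x,0)$:

$$
r(x+y)-q(y)\le2r(x/2)\le r(x)+V(0). \tag{8}
$$

We now use the usual monotonicity of differences. By the right half of (7), the successive differences of $r(x),\,r(x+h),\,r(x+2h),\dots$ are nondecreasing. Together with (8), this gives, for every integer $n\ge1$,

$$
r(x+h)-r(x)\le\frac{r(x+nh)-r(x)}{n}\le\frac{V(0)}{n}+n\,q(h).
$$

Apply this to $k$ consecutive steps $h/k$ and add:

$$
r(x+h)-r(x)\le\frac kn\,V(0)+\frac nk\,q(h).
$$

The infimum of the right side over positive integers $k,n$ is $2\sqrt{V(0)\,q(h)}$. Replacing $(x,h)$ by $(x+h,-h)$ bounds the absolute value.

(*Convexity*) The function $r$ is now continuous, and it is midpoint convex by (7). Hence it is convex. ∎
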